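# Minimum-Size Networks of Threshold Units for the Similarity and Clumps Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear threshold units are needed to decide whether two $n$-bit strings are within Hamming distance $K$, for fixed $K\ge1$. This is the $K$-similarity benchmark of Amaldi and Guenin. For layered networks, including all those that their SHIFT and PTI algorithms can build, the answer is $\Theta(\log n/\log\log n)$ when $K=1$ and $\Theta(\log n)$ when $K\ge2$. The latter bound also holds for the $K$-or-more clumps task. Networks whose hidden units may read both the inputs and other units are strictly more compact. Their minimum size for $K$-similarity is $\Theta(\log n/\log\log n)$ for $K\le2$, and is within a factor $O(\log\log\log n)$ of this for every $K$. The minimum depth of a neural tree is $\Theta(\log n/\log\log n)$ for every $K$.

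**Keywords**: Threshold units, network size, Hamming distance, contiguity, linear decision trees.

## 1 Introduction

Constructive algorithms are judged largely by the size of the networks they build on benchmark tasks. Amaldi and Guenin [2] compared SHIFT and PTI with earlier methods on two structured tasks: the classical $K$-or-more clumps task [5] and a new one, $K$-similarity. Such comparisons leave two questions open. How small can a network for these tasks be? And is anything lost by insisting on the layered architectures that these algorithms produce?

For $K=0$, similarity is the symmetry task, for which two hidden units suffice [12]. For fixed $K\ge1$, standard hashing gives $O(\log n)$ units, and two known results suggest that this is optimal. First, deciding whether the distance is one takes $\Theta(\log n)$ queries to an equality oracle [8, 9], so units that test linear equations cannot do better. Second, $\Theta(\log n)$ inequalities are needed to describe a polyhedron whose integer points are the origin and the unit vectors [3, 4].

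For threshold units, however, the usual lower-bound methods give nothing. The matrix of the task has monochromatic rectangles of constant density, constant public-coin communication complexity [10] and constant sign-rank [6]. We know of no earlier determination of the order of growth.

We show that the logarithmic bound can be beaten, and that the answer depends on the architecture. The orders of growth for $K$-similarity are as follows, where $\lambda=\log n/\log\log n$.

| | $K=1$ | $K=2$ | fixed $K\ge3$ |
|---|---|---|---|
| units, layered networks | $\lambda$ | $\log n$ | $\log n$ |
| units, arbitrary networks | $\lambda$ | $\lambda$ | between $\lambda$ and $\lambda\log\log\log n$ |
| depth, neural trees | $\lambda$ | $\lambda$ | $\lambda$ |

All lower bounds allow arbitrary real weights, and the first row is attained with a single hidden layer. For $K$-or-more clumps with $K\ge2$, the minimum size of a layered network is $\Theta(\log n)$, whereas $o(\log n)$ units suffice in general. Thus on both structured benchmarks of [2], 5-similarity and 3-or-more clumps, no layered method stays within a constant factor of the optimum as $n$ grows, however its units are trained.

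Two earlier ideas are close to our first construction. Averkov, Keil and Weltge [3] use a pair of inequalities to force a block of variables to vanish unless a counter is positive. Kostochka [11] proved an $O(\log n/\log\log n)$ bound on the order dimension of two consecutive levels of the Boolean lattice, where the orders need not be linear functions of the bits. His bound suggested our use of permutations as labels.

Section 2 collects definitions and tools. Section 3 constructs networks with a single hidden layer, and Section 4 constructs smaller networks and trees. The lower bounds are proved in Section 5, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Tasks and architectures

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. The integer $K\ge1$ is fixed, constants may depend on it, and $n$ is large.

In the *$K$-similarity* task the input is a pair $x,y\in\{0,1\}^n$, and the target is 1 when $z=x-y$ is *sparse*, meaning $\|z\|_1\le K$. In the *$K$-or-more clumps* task the input is a cyclic string $u\in\{0,1\}^n$, and the target is 1 when $u$ has at least $K$ maximal blocks of ones.

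A *network* is an acyclic circuit of linear threshold units with one output unit. It is *layered* if every hidden unit that reads an input reads no other unit. These hidden units form the *first layer*. The later layers are unrestricted, and the output unit may also read the inputs. All SHIFT and PTI networks are layered in this sense.

A *neural tree*, or linear decision tree, branches at each node on a threshold function of the inputs. Evaluating the units one at a time turns a network with $m$ units into a tree of depth $m$.

The distance between a nonconstant string and its cyclic shift is twice its number of clumps. Substituting these two strings for $x,y$ and negating the output gives the following reduction.

**(R)** *For $K\ge2$, a network for $K$-similarity yields a network of the same size for $(\lfloor K/2\rfloor+1)$-or-more clumps. If the former is layered, so is the latter.*

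### 2.2 Single units

Until the end of Section 4, $z$ may range over any given finite set of integer vectors. For integer-valued affine forms $\ell_1,\dots,\ell_r$ of $z$, put
$$[\ell_1,\dots,\ell_r]=\sum_j M^{-j}\ell_j .$$
When $M$ is large enough, this form has the sign of the first nonzero $\ell_j$. Moreover, for integers $|k|\le K$,
$$\bigl|[\ell_1,\dots,\ell_r]-kM^{-p}\bigr|<\tfrac12M^{-p}\iff \ell_1=\dots=\ell_{p-1}=0\ \text{ and }\ \ell_p=k. \tag{1}$$
Suppose $p$ is given *in unary*, that is, by one unit for each possible value, exactly one of which is ON. Then $M^{-p}$ is linear in the outputs of these units, so three further units test (1).

For a set $B$ of components, let $z(B)=\sum_{i\in B}z_i$ and $z\langle B\rangle=\sum_{i\in B}N^iz_i$, with $N$ a large integer. Call $B$ *active* if $z$ does not vanish on it. This is equivalent to $z\langle B\rangle\ne0$. The *twin forms* of a list of sets $B_1,\dots,B_r$ are
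$$\Lambda^\pm=\bigl[z(B_1),\pm z\langle B_1\rangle,\dots,z(B_r),\pm z\langle B_r\rangle\bigr].$$
They vanish if no set in the list is active. Otherwise they behave as follows.

**(T)** *Let $B$ be the first active set. If $z(B)\ne0$, both twins have the sign of $z(B)$. If $z(B)=0$, one twin is positive and the other is negative.*

### 2.3 Codes and orders

The next two lemmas are standard. The first is the Gilbert–Varshamov argument, and the second is the usual construction of scrambling orders [14]. Put $\delta=2^{-K-3}$. A code of length $\ell$ is *separating* if any $K+1$ or fewer of its words have pairwise distinct letters in all but at most $\delta\ell$ positions.

**Lemma 2.1** *There are $c,Q_0>0$ such that, for every $\ell$ and every alphabet size $Q\ge Q_0$, some separating code of length $\ell$ has at least $Q^{c\ell}$ words.*

PROOF Let $\varepsilon=\delta/(K+1)^2$ and $Q\ge2^{2/\varepsilon}$. At most $2^\ell Q^{\ell-\varepsilon\ell}\le Q^{\ell-\varepsilon\ell/2}$ words agree with a given word in $\varepsilon\ell$ or more positions. Greedy selection therefore yields at least $Q^{\varepsilon\ell/2}$ words, any two of which agree in fewer than $\varepsilon\ell$ positions. □

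A string $f\in\{0,1\}^s$ orders the binary strings of any given length at most $s$: of two strings, the one that agrees with $f$ at their first difference comes first.

**Lemma 2.2** *There is $C$ such that, for $s\ge2$ and $d\ge C\log s$, some $d$ such orders have the following property. Any string precedes any $K$ or fewer other strings of the same length in at least $2^{-K-1}d$ of the orders.*

PROOF The event in question prescribes at most $K$ bits of $f$, and there are at most $(2s+1)^K$ such prescriptions. Choose $f_1,\dots,f_d$ at random. By Chernoff's bound, a given prescription is met fewer than $2^{-K-1}d$ times with probability at most $\exp(-2^{-K}d/8)$. A union bound finishes the proof. □

Let $\varphi$ be a map defined on the components of $z$. We call $\varphi$

- *light* if at most $K$ of its fibres are active and $\sum_B|z(B)|\le K$, the sum being over its fibres;
- *clean* if no fibre contains both a positive and a negative component of $z$.

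If $z$ is sparse, every map is light. If an injective map is light, $z$ is sparse. Merging fibres preserves lightness.

**Lemma 2.3** *Let $\varphi=(\varphi_1,\dots,\varphi_\ell)$ take its values in a separating code. If more than $\delta\ell$ of the maps $\varphi_r$ are light, then $\varphi$ is light.*

PROOF Any $K+1$ active fibres of $\varphi$ would lie in distinct fibres of some light $\varphi_r$, which is impossible. So there are at most $K$ of them. They too lie in distinct fibres of some light $\varphi_r$, and each has the same sum as the fibre containing it. □

## 3 Networks with a single hidden layer

### 3.1 Description

Let $K=1$, and let $q$ be the least integer with $q!\ge n$, so that $q=(1+o(1))\lambda$. Label the components $i\in[n]$ by distinct permutations $\pi_i$ of $[q]$. Put
$$B_{j,t}=\{i:\pi_i(j)=t\},\qquad \sigma=z([n]).$$
Let $\Lambda_t^\pm$ be the twin forms of the list $B_{1,t},\dots,B_{q,t}$. The network checks the following conditions, the first two for every $t$ and both signs:

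1. $\sigma<1$, or $\sigma=1$ and $\Lambda_t^\pm\ge0$;
2. $\sigma>-1$, or $\sigma=-1$ and $\Lambda_t^\pm\le0$;
3. $\sigma\ne0$ or $z=0$.

Each instance of condition 1 takes one hidden unit: insert $1-\sigma$ at the head of the list of forms defining $\Lambda_t^\pm$. Condition 2 is condition 1 for $-z$.

For condition 3, use units $A^\pm$ testing $[\sigma,\pm z\langle[n]\rangle]>0$ and a unit $A$ testing $\sigma>0$. Then $A^++A^--2A$ equals 1 if the condition fails and 0 otherwise.

The number of failed conditions is thus an affine function of the hidden outputs. The output unit tests whether it is at most zero.

### 3.2 An example

Take $q=4$ and $n=24$, and index the unit vectors by permutations. The vector $e_{1234}+e_{2134}-e_{4123}$ is rejected by the twins $\Lambda_4^\pm$, because $z(B_{1,4})=-1$. The same twins reject $e_{1234}+e_{1324}-e_{1423}$, this time because $B_{1,4}$ is inactive and $z(B_{2,4})=-1$.

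Thus $q$ pairs of twins inspect the first letter of the labels, but only one pair is used up in doing so. The others remain available for the second letter, and so on. This is why $O(q)$ units can handle $q!$ components.

### 3.3 Correctness

**Theorem 3.1** *The above network performs the 1-similarity task with $4q+3=(4+o(1))\lambda$ hidden units.*

PROOF The vectors $0$ and $\pm e_i$ satisfy all the conditions. Conversely, let $z\neq0$ satisfy them. Then $\sigma=\pm1$, and by symmetry we may take $\sigma=1$. We show by induction on $j$ that all labels in the support of $z$ share their first $j$ letters.

Suppose they all begin with $t_1,\dots,t_{j-1}$. If $t$ is one of these letters, $B_{j,t}$ is inactive, since labels are permutations. For any other $t$, the sets $B_{1,t},\dots,B_{j-1,t}$ are inactive. By (T) and condition 1, $B_{j,t}$ is then inactive or has a positive sum.

The sets $B_{j,1},\dots,B_{j,q}$ partition $[n]$, and their sums are integers adding up to 1. Hence exactly one of them is active, which completes the induction. Taking $j=q$ shows that $z$ is a unit vector. □

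### 3.4 Larger distances

For $K\ge2$ we record the usual hashing construction. Section 5.2 shows that it is optimal among layered networks.

**Proposition 3.2** *A single hidden layer of $O(\log n)$ units suffices for $K$-similarity.*

PROOF Map $[n]$ injectively into a separating code of length $\ell=O(\log n)$ over an alphabet of constant size. Count the active fibres of all $\ell$ coordinate maps together. If $z$ is sparse, the count is at most $K\ell$. Otherwise it is at least $(K+1)(1-\delta)\ell>K\ell$.

For each fibre $B$, use two hidden units testing $z\langle B\rangle\ge1$ and $z\langle B\rangle\le-1$. The count equals the number of hidden units that are ON. □

## 4 Networks and trees built by refinement

The argument of Section 3 breaks down for $K\ge2$. One nonzero component can use up a unit that is needed for another, and components of opposite signs can cancel. We first construct a *refinement test* that overcomes the former difficulty. Sections 4.3–4.5 deal with the latter.

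### 4.1 Description

Let $\varphi,\psi$ map the components of $z$ into $\{0,1\}^s$, with $s$ large. The purpose of the test is to pass from lightness of $\varphi$ to lightness of the pair $(\varphi,\psi)$. With the constants of Section 2.3, put
$$d=\lceil C\log(3s)\rceil,\qquad q=\lceil s^{1/3}\rceil,\qquad b=\lfloor cd\log q\rfloor,\qquad L=\lceil s/b\rceil .$$
Pad $\psi$ with zeros and cut it into pieces $\psi_1,\dots,\psi_L$ of $b$ bits. Encode the $2^b$ possible pieces by distinct words of a separating code of length $d$ over $[q]$.

**Nodes.** The nonempty fibres of $\Phi_j=(\varphi,\psi_1,\dots,\psi_j)$ are the *nodes of depth $j$*. They form a forest whose roots are the fibres of $\varphi$. Nodes are named by strings of length at most $3s$, so Lemma 2.2 supplies $d$ orders, indexed by $g\in[d]$. Each order ranks the roots and the children of every node. It thereby defines a depth-first order of all nodes, in which a node precedes its descendants.

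**Buckets.** Let $v$ be a node of depth $j-1$, where $j\in[L]$. Classify its children by the $g$-th letter of the codeword of their last piece. The unions of the classes are the *$g$-buckets* of $v$. There are at most $q$ of them, and they are said to have *level* $j$.

**Pools.** Choose a prime $P$ with $L/q\le P\le2\lceil L/q\rceil$. For large $s$ we have $P>\max(d,q)$. Give the levels $j\in[L]$ distinct labels $(\alpha_j,\beta_j)\in\mathbb Z_P\times[q]$, and put
$$\mathrm{pool}(g,j)=\alpha_j+g\beta_j \bmod P .$$
For each $g$, at most $q$ levels have any given pool. Two distinct levels have the same pool for at most one $g$.

**Slots.** For each $g$, provide every pool with $2q$ *slots*. Working down the forest, give the $g$-buckets of each node $v$ of depth $j-1$ distinct slots in $\mathrm{pool}(g,j)$. Avoid the slots of the $g$-buckets of earlier levels that contain $v$. At most $q-1$ slots of this pool are excluded, so the assignment is possible.

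**The test.** For each $g$ and each of its slots, form a list of sets by going through the roots in the $g$-th order. For each root, write down the buckets in its tree that have this slot, in the depth-first order of their nodes, and then the root itself.

The test accepts if, for each $g$, the twin forms of all these lists have one common sign in $\{-,0,+\}$. It uses $O(dPq)=O(dL)=O(s/\log s)$ units.

### 4.2 Correctness

**Theorem 4.1** *If $\varphi$ is clean, the refinement test accepts. If the test accepts and $\varphi$ is light, then $(\varphi,\psi)$ is light.*

PROOF Let $\varphi$ be clean and fix $g$. If $z=0$, all forms vanish. Otherwise the first active set of every list lies in the first active root. All nonzero components in this root have the same sign, and by (T) every form has this sign.

Now suppose that the test accepts and that $\Phi_{j-1}$ is light. It suffices to prove that $\Phi_j$ is light.

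Fix an active node $v$ of depth $j-1$. Call a level $j'<j$ a *fork* if the ancestor of $v$ of depth $j'-1$ has an active child off the path to $v$. Call $g$ *favourable* if

- $v$ precedes all other active nodes of its depth in the $g$-th order, and
- $\mathrm{pool}(g,j)\ne\mathrm{pool}(g,j')$ for every fork $j'$.

**Claim 1:** *More than $\delta d$ indices are favourable.*

There are at most $K-1$ other active nodes of depth $j-1$. Distinct forks lead to distinct such nodes, so there are at most $K-1$ forks. Each fork excludes at most one $g$. By Lemma 2.2, at least $2^{-K-1}d-K>\delta d$ indices remain. ◇

**Claim 2:** *If $g$ is favourable, the active $g$-buckets of $v$ have nonzero sums, all of the same sign.*

Let $B$ be such a bucket. By (T), it is enough to show that $B$ is the first active set in the list of its slot.

A node that precedes $v$ and is not an ancestor of $v$ is inactive. Otherwise it, or one of its ancestors or descendants, would be an active node of depth $j-1$ preceding $v$.

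It remains to consider a bucket $B'$ with the same slot as $B$ that belongs to a proper ancestor of $v$. Let $j'$ be its level. By the rule for assigning slots, $B'$ does not contain $v$. Since $\mathrm{pool}(g,j')=\mathrm{pool}(g,j)$, the level $j'$ is not a fork. Hence $B'$ is inactive. ◇

**Claim 3:** *The active children of $v$ have nonzero sums, all of the same sign.*

By Claim 2, for favourable $g$ there are at most $|z(v)|\le K$ active $g$-buckets of $v$. By Claim 1, any $K+1$ or fewer children lie in distinct $g$-buckets for some favourable $g$. So at most $K$ children are active, and for some favourable $g$ each is the only active child in its bucket. It then has the same sum as its bucket, and Claim 2 applies. ◇

Thus $v$ has at most $|z(v)|$ active children, and their absolute sums add up to $|z(v)|$. Summing over $v$ shows that $\Phi_j$ is light. □

### 4.3 Neural trees

A tree can remove cancellations by changing the signs of its weights.

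**Theorem 4.2** *For every fixed $K$, a neural tree of depth $O(\lambda)$ performs the $K$-similarity task.*

PROOF Name the components by distinct strings of $s=\lceil\log n\rceil$ bits. Take the $O(\log s)$ orders of Lemma 2.2, with $2K$ in place of $K$. For each order, ask for the sign of the first nonzero component of $z$. This takes two queries per order.

Two sparse vectors with the same answers cannot have opposite signs in a component $i$, because some order puts $i$ first in the union of their supports. Hence the answers determine a vector $\chi\in\{\pm1\}^n$ such that $z'=(\chi_iz_i)_i$ is nonnegative whenever $z$ is sparse.

The tree now checks that $|z'([n])|\le K$, which says that the constant map $\varphi$ is light for $z'$. It then runs the refinement test on $z'$, with this $\varphi$ and an injective $\psi$. By Theorem 4.1, both checks succeed exactly when $z$ is sparse. □

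### 4.4 Networks

A network cannot change its weights. Instead it will use many maps, most of which are clean when $z$ is sparse. It verifies directly that one of them is light, and spreads this property to others by refinement.

Let $R=\lceil(\log n)^{1/5}\rceil$. Lemma 2.1 gives a separating *outer* code with $n^2$ words of length $R$ over $\{0,1\}^s$, where $s=\Theta(\log n/R)$. It also gives an injection $E$ of $\{0,1\}^s$ into a separating code of length $\rho=O(s/\log R)$ over $\mathbb Z_{2R}$. Note that $R\rho=O(\lambda)$.

Choose shifts $a_{p,r}\in\mathbb Z_{2R}$ independently and uniformly. Call an outer word $w$ *good* if, for every $r\in[\rho]$, the $R$ letters $E(w_p)_r+a_{p,r}$, $p\in[R]$, are distinct. Each word is good with probability at least $2^{-R\rho}\ge1/n$. We may therefore fix shifts for which there are $n$ good words $w^1,\dots,w^n$. Define
$$\varphi_p(i)=w^i_p,\qquad \varphi_{p,r}(i)=E(w_p^i)_r+a_{p,r},\qquad B_{p,r,t}=\varphi_{p,r}^{-1}(t).$$
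For fixed $r$ and $t$, the sets $B_{1,r,t},\dots,B_{R,r,t}$ are disjoint.

We also fix a graph on $[R]$ with $O(R)$ edges in which any two disjoint sets of at least $R/8$ vertices are joined by an edge. A random choice of $100R$ pairs works, since $4^R(1-1/64)^{100R}<1$.

As in the tolerant networks of [1], any $R/2$ or more vertices induce a subgraph with a component of size at least $R/8$. Otherwise some union of components would have size in $[R/8,R/4)$ and no edge to the rest of the subgraph.

The network has three stages.

1. For each edge $pp'$, run the refinement test on $(\varphi_p,\varphi_{p'})$ and on $(\varphi_{p'},\varphi_p)$. Call the edge *open* if both tests accept. This takes $O(Rs/\log s)=O(\lambda)$ units.

2. Compute in unary the least vertex $p$ whose component in the graph of open edges has size at least $R/8$. Reject if there is none. By transitive closure, this takes $O(R^4)=o(\lambda)$ units.

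3. For each $(r,t)$, list the sets $B_{1,r,t},\dots,B_{R,r,t}$ in each of the $O(\log\log R)$ orders that Lemma 2.2 gives on $[R]$. Apply (1) to the form $\Lambda^+$ of each list, to make the following tests:
   - for each integer $|k|\le K$, whether all sets before $B_{p,r,t}$ are inactive and $z(B_{p,r,t})=k$;
   - whether all sets up to and including $B_{p,r,t}$ are inactive.

   Call $(r,t)$ *read* if a test of the first kind succeeds for some order. In that case the tests reveal both $z(B_{p,r,t})$ and whether $B_{p,r,t}$ is active. Accept if all pairs are read and all the maps $\varphi_{p,r}$, $r\in[\rho]$, are light. This takes $O(R\rho\log\log R)$ units.

**Theorem 4.3** *For every fixed $K$, this network performs the $K$-similarity task with $O(\lambda\log\log\log n)$ units.*

PROOF Let $z$ be sparse. All but at most $\delta R$ of the maps $\varphi_p$ are injective on its support, and hence clean. Edges between clean maps are open, so stage 2 finds a vertex $p$.

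For each $(r,t)$, at most $K$ of the disjoint sets $B_{1,r,t},\dots,B_{R,r,t}$ are active. Some order therefore puts $B_{p,r,t}$ before all the other active ones, and $(r,t)$ is read. Every map is light, so the network accepts.

Conversely, suppose the network accepts. The map $(\varphi_{p,r})_r$ has the same fibres as $\varphi_p$ and takes its values in a translate of a separating code. By Lemma 2.3, $\varphi_p$ is light.

By Theorem 4.1, lightness passes along open edges. So at least $R/8>\delta R$ of the maps $\varphi_1,\dots,\varphi_R$ are light. By Lemma 2.3 again, the injective map $i\mapsto w^i$ is light, and $z$ is sparse. □

### 4.5 A variant for distance two

**Theorem 4.4** *A network with $O(\lambda)$ units performs the 2-similarity task.*

PROOF Checking $|z([n])|\le2$ and refining from a constant map to an injective one accepts only sparse vectors. It accepts all of them except those of the form $e_a-e_b$ with $a\ne b$. It suffices to construct a second network that accepts these and accepts only sparse vectors.

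Name the components by strings of $s=4^k$ bits, where $\log n\le s<4\log n$. For an interval $J$ of bit positions, let $z^J$ be the vector of fibre sums of the projection onto $J$. Put $J_0=[s]$. For $h<k$, let $J_{h+1}$ be the left half $J$ of $J_h$ if $z^J\ne0$, and the right half otherwise.

Every dyadic interval $J$ to the left of $J_h$ and of the same length lies in a discarded left half, so $z^J=0$. Suppose $J_h$ is the $p$-th dyadic interval of its length. For an integer linear form $\ell$ and an integer $\theta$, the inequality $\ell(z^{J_h})\ge\theta$ is then equivalent to
$$\bigl[\ell(z^J):J\text{ from left to right}\bigr]\ge(\theta-\tfrac12)M^{-p}.$$
Consequently, once $p$ is available in unary, any fixed network can be run on $z^{J_h}$ with no increase in size. The unary codes are computed one after another with $\sum_hO(2^h)=O(\sqrt s)$ units.

For each $h<k$, let $\varphi$ be the projection onto the half $J_{h+1}$, and $\psi$ the projection onto the other half. We require of $z^{J_h}$ that

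- the refinement test for $(\varphi,\psi)$ accepts, and
- for each order of Lemma 2.2, the twin forms of the list of fibres of $\varphi$ have equal signs.

The tests are built for both possible halves, and the relevant outcome is selected.

Finally, encode the indices of $z^{J_k}$ injectively in a separating code of length $O(\sqrt s)$ over an alphabet of constant size. We require every coordinate map to be light, which takes $O(1)$ units per map. All the intervals have length at least $\sqrt s$, so the total size is
$$O(\sqrt s)+\sum_{h<k}O\bigl(2^{-h}s/\log s+\log s\bigr)=O(\lambda).$$

If $z=e_a-e_b$, each $z^{J_h}$ is a difference of two distinct unit vectors. For $h<k$, the map $\varphi$ separates them. All the requirements are therefore met.

Conversely, suppose that they are met. Then $z^{J_k}$ is sparse by Lemma 2.3. Assume that $z^{J_{h+1}}$ is sparse, so that at most two fibres of $\varphi$ have nonzero sums in $z^{J_h}$. An active fibre with sum zero would precede these in some order, and by (T) the corresponding twins would disagree. So $\varphi$ is light, and $z^{J_h}$ is sparse by Theorem 4.1. By downward induction, $z$ is sparse. □

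## 5 Lower bounds

### 5.1 Arbitrary networks

The lower bound rests on the following lemma. Its bound has the same form $m^{O(m)}$ as the number of labels in Section 3.

**Lemma 5.1** *Let $m\ge2$, and let $f_1,\dots,f_m$ be nonnegative functions on a finite set $X$ with $|X|\ge4m(2m^3)^m$. There are disjoint $A,B\subseteq X$ with $|A|=m+1$ and $|B|=m$ such that*
$$\sum_{i\in A}f_t(i)\ge\sum_{i\in B}f_t(i)\quad\text{for all }t. \tag{2}$$

PROOF Call a function *flat* on a set if its maximum there is at most $1+1/m$ times its minimum. Let $k\le m$ be largest such that at least $k$ of the functions are flat on some $X'\subseteq X$ with $|X'|\ge4m(2m^3)^{m-k}$.

Let $\mu_t$ be the maximum of $f_t$ on $X'$. Choose $A\subseteq X'$ of size $m+1$ containing a maximizer of each $f_t$. Call $i\in X'$ *low* if $f_t(i)\le\mu_t/m$ for every $f_t$ that is not flat on $X'$.

Suppose that fewer than $m$ low elements lie outside $A$. Then at least $|X'|-2m\ge|X'|/2$ elements $i$ satisfy $f_t(i)\in(\mu_t/m,\mu_t]$ for some non-flat $f_t$. Cut each such range into fewer than $m^2$ intervals of length $\mu_t/m^2$. At least $|X'|/(2m^3)$ elements share the same $t$ and the same interval. On these elements $f_t$ is flat, and previously flat functions remain flat. This contradicts the choice of $k$.

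So we may take for $B$ a set of $m$ low elements outside $A$. A flat function satisfies (2) because $m(1+1/m)=m+1$. For any other $f_t$, the right side of (2) is at most $\mu_t$ and the left side is at least $\mu_t$. □

**Theorem 5.2** *Every neural tree for $K$-similarity has depth at least $(\frac13-o(1))\lambda$. The same bound holds for the number of units in any network.*

PROOF Fixing $K-1$ pairs of inputs to differ reduces the statement to $K=1$. Suppose that a tree of depth at most $m$, where $m\ge2$, performs this task, and that
$$n\ge16m(4m^3)^m.$$
We derive a contradiction, which gives the stated bound. The units may treat $x$ and $y$ differently, so the first two claims separate the roles of $y$ and $z=x-y$.

**Claim 1:** *There are a leaf, sets $Y\subseteq\{0,1\}^n$ and $X\subseteq[n]$ with $|Y|\ge2^{n-m}$ and $|X|\ge n2^{-m}$, and nonnegative functions $f_1,\dots,f_m$ on $X$ with the following property. The pair $(y+z,y)$ reaches this leaf whenever $y\in Y$, $z$ is supported on $X$, $\sum_i z_i=1$, and $\sum_if_t(i)z_i\ge0$ for all $t$.*

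We descend from the root, halving at medians as in [7]. Start with $Y=\{0,1\}^n$ and $X=[n]$. Write the $t$-th query as $\alpha(y)+w\cdot z\ge0$, with $\alpha$ affine. Let $\mu$ be a median of $\alpha$ on $Y$, and $\nu$ a median of the $w_i$ on $X$.

If $\mu+\nu\ge0$, keep the $y$ with $\alpha(y)\ge\mu$ and the $i$ with $w_i\ge\nu$. Put $f_t(i)=w_i-\nu$ and take the ON branch. For $z$ as in the claim,
$$w\cdot z=\nu+\sum_if_t(i)z_i\ge\nu,$$
so this is the branch that the pair follows.

If $\mu+\nu<0$, keep the $y$ with $\alpha(y)\le\mu$ and the $i$ with $w_i\le\nu$. Put $f_t(i)=\nu-w_i$ and take the OFF branch, which is correct in the same way. If a leaf is reached early, let the remaining functions be zero. ◇

**Claim 2:** *There is $X'\subseteq X$ with $|X'|\ge|X|/4$ on which the members of $Y$ show every binary pattern.*

The members of $Y$ have at least $2^{|X|-m}$ distinct restrictions to $X$. Sauer's lemma [13] states that a family of strings of length $N$ that shatters no set of more than $r$ positions has at most $\sum_{i\le r}\binom Ni$ members. If the claim failed, the number of restrictions would be at most
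$$\sum_{i\le|X|/4}\binom{|X|}{i}\le2^{0.82|X|}<2^{|X|-m},$$
since $|X|\ge16m$. ◇

Now $|X'|\ge4m(2m^3)^m$, so Lemma 5.1 gives sets $A,B\subseteq X'$. Both $z=\mathbf 1_A-\mathbf 1_B$ and $z=e_i$, for any $i\in X'$, satisfy the conditions of Claim 1. By Claim 2, for each of them some $y\in Y$ makes $y+z$ a binary vector. We obtain two inputs that reach the same leaf, one at distance $2m+1$ and the other at distance 1. □

### 5.2 Layered networks

**Theorem 5.3** *For fixed $K\ge2$ and large $n$, every layered network for $K$-or-more clumps or for $K$-similarity has at least $\frac1{10}\log n$ units in its first layer.*

PROOF By (R), it suffices to treat clumps. Let the first layer have $m$ units. Let $\beta$ be the string whose ones are in the $K-2$ positions $2,4,\dots,2K-4$.

We consider intervals $I=(a,b]$ with $2K\le a<b\le n$. The string $\beta+\mathbf 1_I$ has $K-1$ clumps. If $I$ and $J$ are disjoint and not adjacent, $\beta+\mathbf 1_I+\mathbf 1_J$ has $K$ clumps. Complementing these cyclic strings does not change their numbers of clumps.

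Each first-layer unit defines two threshold functions of $u$, namely its outputs on $\beta+u$ and on $\mathbf 1-\beta-u$. Write each of these $2m$ functions as $w\cdot u\ge\theta$.

For each function with $\theta\ne0$, cut the circle $\mathbb R/4|\theta|\mathbb Z$ into eight equal half-open arcs. Colour a position $a$ by the arc containing $w_1+\dots+w_a$. Some set $X$ of at least $(n-2K)/64^m$ positions $a\ge2K$ is monochromatic in all these colourings.

If $I=(a,b]$ with $a,b\in X$ and $\theta\ne0$, then
$$w\cdot\mathbf 1_I=4|\theta|k+e,\qquad k\in\mathbb Z,\quad |e|<|\theta|/2 .$$
Call the sign of $k$ the *type* of $I$ for this function. If $\theta=0$, let the type be the sign of $w\cdot\mathbf 1_I$.

If $I$ and $J$ have the same type, the function takes the same value on $\mathbf 1_I$ as on $\mathbf 1_I+\mathbf 1_J$. This is immediate for $\theta=0$. For $\theta\ne0$, the two weighted sums are both greater than $|\theta|$, both less than $-|\theta|$, or both strictly between these values.

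Suppose $|X|\ge2(9^m+1)$. Pairing off consecutive elements of $X$ gives $9^m+1$ disjoint, non-adjacent intervals. Two of them, $I$ and $J$, have the same type for all $2m$ functions.

All hidden units then have the same outputs on $\beta+\mathbf 1_I$ and on $\beta+\mathbf 1_I+\mathbf 1_J$. Since the targets are 0 and 1, the direct weights $v$ from the inputs to the output satisfy $v\cdot\mathbf 1_J>0$. The same argument for the complements of the two strings gives $v\cdot\mathbf 1_J<0$, a contradiction.

Hence $n-2K<2(9^m+1)64^m\le4\cdot576^m$. The theorem follows because $576<2^{10}$. □

## 6 Concluding remarks

The results above establish the table in Section 1 and, through (R), the statements about clumps. Among layered networks, additional hidden layers save at most a constant factor on these tasks. For every $K\ge2$, letting later hidden units read the inputs saves an unbounded factor.

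The results are asymptotic and concern networks that are correct on all inputs. They do not predict the sizes observed in [2] on samples with 25 or 30 inputs.

Our weights are very large, and a standard counting argument shows that large weights are necessary. If the weights are integers bounded by a polynomial in $n$, the contributions of $x$ to $m$ units take $n^{O(m)}$ joint values. In a network for $K$-similarity these must determine $x$, so $m=\Omega(n/\log n)$.

Two questions remain open. For $K\ge3$, we have not determined whether the factor $\log\log\log n$ in Theorem 4.3 is necessary. It arises only in stage 3 of the construction. For clumps, our lower bound covers layered networks only. Extending Theorem 5.2 to that task by the same method would require a version of Lemma 5.1 in which the elements of $A$ and $B$ alternate in a prescribed order.
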